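# On Rank Reversals in Deterministic Epidemics over Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The endemic state of the network SIS model follows eigenvector centrality near the epidemic threshold and degree centrality at high infection rates. We ask how often the ranking of the nodes can change in between. Under Katz centrality, which has the same two limits, two of the $n$ nodes exchange places at most $n-1$ times. For the endemic state the worst case is $2^{\Theta(n)}$. The upper bound holds on every strongly connected weighted digraph. The lower bound holds on simple undirected graphs of bounded degree, for two nodes that take turns attaining the largest infection probability. With a uniform initial infection, the same construction gives exponentially many reversals in the final SIR state as the infection rate varies, and along one SI trajectory during a short initial time window.

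The differences involved are very small, so we also count the SIS reversals that have margin at least $\eta$. Let the ratio of recovery rate to infection rate be at most $\theta$ times the minimum degree. Over strongly connected weighted digraphs of all sizes, the worst case is $\Theta(\log(1/\eta))$ for fixed $\theta<1$ and $\Theta(1/\eta)$ for fixed $\theta>1$.

## 1 Introduction

### 1.1 Motivation and problem description

A network epidemic model, unlike a scalar one, says which individuals are most at risk. This ranking depends on the infection rate $\beta$ and the recovery rate $\gamma$, which are seldom known accurately.

Mei, Mohagheghi, Zampieri and Bullo [1] expand the SIS endemic state at both ends of its parameter range. The expansion at the threshold is governed by the dominant eigenvector of the adjacency matrix, and the expansion at large $\beta/\gamma$ by the degrees. They find the same two centralities at the beginning and at the end of an SI epidemic. These results suggest that the ranking passes from one centrality to the other in a fairly simple way.

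We examine this passage through two questions: (1) how many times can two nodes exchange places, and (2) how many of these exchanges can be seen at a given precision?

### 1.2 Literature review

Existence and uniqueness of the endemic state go back to Lajmanovich and Yorke [2]. Van Mieghem [3] derives formal series expansions for it. The closest earlier work is by Qu et al. [4], who study crossings of endemic curves, mainly on random graphs, and note that a disagreement between degree and eigenvector centrality forces a crossing. We know of no earlier superpolynomial lower bound on the number of crossings.

More is known for linear centralities. Benzi and Klymko [5] show that a large class of them interpolates between degree and eigenvector centrality. Bartesaghi et al. [6] derive such centralities from a linearized SI model and prove that nodes with different eigenvector centralities exchange places finitely often. Deniskin and Benzi [7] prove that, for subgraph centrality on undirected graphs, there are fewer than $n$ exchanges.

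Three of our ideas come from elsewhere. Doubling the number of oscillations at each layer is familiar from feedforward neural networks [8]. Arithmetic is simulated inside monotone fixed-point equations in [9]. Iterations that preserve a complex half-plane are standard for the quadratic vector equations of random matrix theory [10]. The additional difficulty in our construction is that every edge has unit weight and acts in both directions, so each layer disturbs its own input.

### 1.3 Statement of contribution

We first construct simple undirected graphs of bounded degree in which every twelve additional nodes double a lower bound on the number of reversals. The argument uses only symmetry, saturation and strict concavity, and it accounts for the feedback between layers without approximation.

For the network SI model with uniform initial infection, we obtain exponentially many reversals at small times. For the network SIS model, we prove exponential lower and upper bounds on the number of reversals and of distinct rankings. We show that the high-rate expansion converges for $\gamma/\beta<d_{\min}$, where $d_{\min}$ is the minimum degree, and that this radius is sharp. The same value separates logarithmic from linear worst-case growth, in $1/\eta$, of the number of reversals with margin $\eta$. For the final state of the network SIR model with no initially recovered individuals, we place the worst case between $2^{\Omega(n)}$ and $2^{O(n^2)}$.

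### 1.4 Organization

Section 2 fixes the notation and Section 3 constructs the graphs. Sections 4, 5 and 6 treat the SI, SIS and SIR models. Section 7 concludes.

## 2 Model Set-Up and Notations

*a) Contact network:* A network is a strongly connected weighted digraph on $n\ge2$ nodes, with loops allowed. Its nonnegative adjacency matrix $A$ has spectral radius $\lambda_{\max}$. The degree vector is $d=A\mathbf 1$, and its smallest entry satisfies $d_{\min}\le\lambda_{\max}$. A *simple graph* is undirected, unweighted and loopless. We write $\tau=\beta/\gamma$ and $\epsilon=\gamma/\beta$.

*b) Rankings and reversals:* The *ranking* of a vector is the weak order of its entries. Let $x$ depend continuously on a real parameter. A *reversal* of nodes $p,q$ is a compact parameter interval such that $x_p-x_q$ is positive at one endpoint and negative at the other. It has *margin* $\eta$ if $|x_p-x_q|\ge\eta$ at both endpoints. It is *leading* if $\max(x_p,x_q)=\max_i x_i$ at both endpoints. Whenever we count reversals, we require their interiors to be disjoint.

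*c) Frequently used notations:* We write $x\gg0$ if all entries are positive, and $\operatorname{osc}x=\max_i x_i-\min_i x_i$. Scalar functions act on vectors entrywise. We set $\omega=e^{2\pi \mathrm i/3}$. When the indices $a,b,c$ appear together, $\{a,b,c\}=\{1,2,3\}$.

*d) Response functions:* A *response function* is a $C^2$ map $g:[0,\infty)\to[0,1)$ with $g'>0$, $g''<0$ and $\lim_{y\to\infty}g(y)=1$. The following lemma is standard, and its uniqueness argument is the one in [1, Theorem 5].

**Lemma 1 (Positive fixed points).** Let $g$ be a response function, $B$ a nonnegative square matrix, and $v\ge0$ a vector with $B\mathbf 1+v\gg0$. Suppose that some $\xi\gg0$ satisfies $\xi\le g(B\xi+v)$. Then $x=g(Bx+v)$ has exactly one solution $x\gg0$, and $x\ge\xi$. This solution is continuous in $(B,v)$ among data admitting the same $\xi$.

*Proof.* The iteration started at $\xi$ increases to a solution. Suppose that $x,y\gg0$ are solutions and that $\alpha=\min_i y_i/x_i<1$ is attained at $i$. Strict concavity and $g(0)\ge0$ give
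$$y_i\ge g\big(\alpha(Bx+v)_i\big)>\alpha x_i,$$
a contradiction. Hence $y\ge x$, and by symmetry $y=x$. Continuity follows from uniqueness and the compactness of $\{x:\xi\le x\le\mathbf 1\}$. ∎

## 3 A Family of Contact Networks

### 3.1 Construction

For integers $N,k\ge1$, the simple graph $G_{N,k}$ consists of layers $0,\dots,k+1$ and a cap. Layer $j$ is divided into three groups $V^j_1,V^j_2,V^j_3$. In each group, half of the nodes have sign $+$ and half have sign $-$.

- In layer $0$, the group $V^0_c$ has $2n_c$ nodes, where $(n_1,n_2,n_3)=(N+2,N+1,N)$. The group $V^0_3$ is a clique.
- Layer $j\ge1$ has twelve nodes $(j,ab,\sigma)$, with $a\ne b$ in $\{1,2,3\}$ and sign $\sigma=\pm$. The node $(j,ab,\sigma)$ belongs to $V^j_c$. It is joined to all nodes of $V^{j-1}_a$ and to the nodes of sign $\sigma$ in $V^{j-1}_c$.
- The cap has $6N+22$ nodes, each joined to all of layer $k+1$.

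There are no other edges. The graph is connected and has $12(k+N)+40$ nodes. The nodes of $V_1^0\cup V_2^0$ have degree $d_{\min}=6$, and those of $V^0_3$ have degree $2N+5$. The nodes of layer $k+1$ have degree $6N+28$. Every node outside that layer has degree at most $3N+11$.

The global sign flip, the permutations of the cap, and the permutations of equally signed nodes within a group of layer $0$ are automorphisms. The solutions considered below are unique, and therefore invariant under them. For an invariant vector $x$, denote the values on the layers by $x^0_c$ and $x^j_{ab}$, and define
$$F^0_c=n_cx^0_c,\qquad F^j_c=x^j_{ab}+x^j_{ba}\quad(j\ge1),\qquad \Sigma^j=F^j_1+F^j_2+F^j_3,$$
$$w^j_c=(x^{j+1}_{ca}-x^{j+1}_{ac})+(x^{j+1}_{cb}-x^{j+1}_{bc})\quad(0\le j\le k).$$
Let $w^{k+1}=0$, and let $\Sigma^{k+2}$ be the sum of $x$ over the cap.

The node $(j,ab,\sigma)$ receives $2F^{j-1}_a+F^{j-1}_c$ from the previous layer. For $j\le k$, a node of $V^j_c$ receives $2x^{j+1}_{ca}+2x^{j+1}_{cb}+F^{j+1}_c=\Sigma^{j+1}+w^j_c$ from the next layer. Therefore
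$$(Ax)^j_{ab}=\Sigma^{j-1}+\big(F^{j-1}_a-F^{j-1}_b\big)+\Sigma^{j+1}+w^j_c,\qquad 1\le j\le k+1, \tag{1}$$
and $(Ax)^0_c=\Sigma^1+w^0_c$ for $c=1,2$.

The two terms of $F^j_c$ see the difference $F^{j-1}_a-F^{j-1}_b$ with opposite signs, so their sum responds to its square. This doubles an angle, because every $f\in\mathbb R^3$ satisfies
$$\sum_c\omega^c(f_a-f_b)^2=-\bar Z^2,\qquad\text{where } Z=\sum_c\omega^cf_c. \tag{2}$$

### 3.2 Behavior of the fixed point

Fix a response function $g$ and a number $\tau_0>0$ with $g(3\tau_0)\ge1/2$. Since $d_{\min}=6$, Lemma 1 applies with $\xi=\frac12\mathbf 1$. Thus, for $\tau\ge\tau_0$, the equation
$$x=g(\tau Ax) \tag{3}$$
on $G_{N,k}$ has a unique positive solution $x(\tau)$. It is continuous in $\tau$ and satisfies $x(\tau)\ge\frac12\mathbf 1$.

**Lemma 2 (Behavior of one layer).** Let $\tau_1>\tau_0$. There is $\kappa>0$, depending only on $g,N,\tau_0,\tau_1$, such that the following statements hold for all $k\ge1$ and $\tau\in[\tau_0,\tau_1]$:

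(i) for $0\le j\le k$, the difference $x^{j+1}_{ab}-x^{j+1}_{ba}$ has the sign of $F^j_a-F^j_b$ and modulus at least $\kappa|F^j_a-F^j_b|$;

(ii) $\operatorname{osc}F^0\ge\kappa$, and $\operatorname{osc}F^j\ge\kappa(\operatorname{osc}F^{j-1})^2$ for $1\le j\le k$;

(iii) if $1\le j\le k$ and $F^{j-1}_a=F^{j-1}_b$, then $F^j_a=F^j_b<F^j_c$.

*Proof.* All arguments of $g$ below lie in $[0,\tau_1(6N+28)]$. Choose $K$ such that $1/K\le g'\le K$ and $g''\le-1/K$ on this interval.

(i) By (1) and the mean value theorem, $x^{j+1}_{ab}-x^{j+1}_{ba}=2\tau g'(y)(F^j_a-F^j_b)$ for some $y$. This proves (i), and it also gives
$$|w^j_c|\le4\tau K\operatorname{osc}F^j. \tag{4}$$

(ii) By (4), $|x^0_1-x^0_2|\le\tau K|w_1^0-w_2^0|\le8\tau^2K^2\operatorname{osc}F^0$. Hence
$$\tfrac12\le x^0_1=F^0_1-F^0_2-(N+1)(x^0_1-x^0_2)\le\big(1+8(N+1)\tau^2K^2\big)\operatorname{osc}F^0,$$
which is the first claim.

For the second claim, fix $j$ and $\tau$. Given $f\in(0,N+2]^3$ and $\vartheta\in[0,1]$, consider an auxiliary system whose unknowns are the values on layers $j,\dots,k+1$ and on the cap. Its equations are those of (3), except that in layer $j$ we impose
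$$x^j_{ab}=g\Big(\tau\big[2f_a+f_c+\vartheta(\Sigma^{j+1}+w^j_c)\big]\Big).$$
Lemma 1 applies with $\xi$ constant on each layer and on the cap, with successive values $\xi_j=g(3\tau\min_c f_c)$ and $\xi_{l+1}=g(6\tau\xi_l)$. So the system has a unique positive solution, continuous in $\vartheta$. Let $\Phi(f,\vartheta)\in\mathbb R^3$ be its vector $F^j$. By uniqueness, the solution of (3) satisfies $F^j=\Phi(F^{j-1},1)$.

The equations of layer $j+1$ are unchanged, so (4) holds for the auxiliary system. Set
$$y=\tau(f_1+f_2+f_3+\vartheta\Sigma^{j+1}),\qquad \psi(\delta)=g(y+\tau\delta)+g(y-\tau\delta).$$
Then
$$\big|\Phi_c-\psi(|f_a-f_b|)\big|\le2\tau K|w^j_c|\le8\tau^2K^2\operatorname{osc}\Phi.$$
The largest of the three numbers $|f_a-f_b|$ is $D=\operatorname{osc}f$, and the smallest is at most $D/2$. Since $\psi'(0)=0$ and $\psi''\le-2\tau^2/K$ on $[0,D]$, the corresponding values of $\psi$ differ by at least $3\tau^2D^2/(4K)$. Consequently, for every $\vartheta\in[0,1]$,
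$$(1+16\tau^2K^2)\operatorname{osc}\Phi(f,\vartheta)\ge\frac{3\tau^2}{4K}(\operatorname{osc}f)^2. \tag{5}$$
Taking $f=F^{j-1}$ and $\vartheta=1$ proves (ii).

(iii) Let $f=F^{j-1}$ with $f_a=f_b$. By (ii), $D=\operatorname{osc}f>0$. The auxiliary system is invariant under the exchange of the labels $a$ and $b$, so uniqueness gives $\Phi_a=\Phi_b$ for every $\vartheta$. By (5), the continuous function $\vartheta\mapsto\Phi_c-\Phi_a$ never vanishes. At $\vartheta=0$ it equals $\psi(0)-\psi(D)>0$. It is therefore positive at $\vartheta=1$. ∎

**Theorem 3 (Exponentially many reversals).** Let $g$ be a response function and let $\tau_0>0$ satisfy $g(3\tau_0)\ge1/2$. There are $N\ge1$, $\tau_1>\tau_0$ and $C>0$, depending only on $g$ and $\tau_0$, with the following properties. For every $k\ge1$, as $\tau$ ranges over $[\tau_0,\tau_1]$, the positive solution of (3) on $G_{N,k}$

(i) takes at least $2^k$ different rankings, and

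(ii) has a pair of nodes with at least $2^k/6$ leading reversals of margin $\exp(-C2^k)$.

*Proof.* Since $g(y)\to1$, we can choose $N$, and then $\tau_1>\tau_0$, so that
$$Ng(N\tau_0)>(N+2)g(6\tau_0),\qquad (N+1)g(3\tau_1)>N.$$
Recall that $\frac12\mathbf 1\le x\le\mathbf 1$. At $\tau_0$ we have $x^0_3\ge g(N\tau_0)$ and $x^0_1,x^0_2\le g(6\tau_0)$, so $F^0_3>\max(F^0_1,F^0_2)$. At $\tau_1$ we have $x^0_1,x^0_2\ge g(3\tau_1)$, so $F^0_3<\min(F^0_1,F^0_2)$. Hence $F^0_3$ ties with $F^0_1$ at some parameter, and with $F^0_2$ at some parameter.

By Lemma 2(ii), the number $\sum_c\omega^cF^j_c$ never vanishes for $0\le j\le k$. Let $\varphi_j(\tau)$ be a continuous choice of its argument. The tie $F^j_a=F^j_b$ holds exactly when this number lies on the line $\mathbb R\omega^c$. The three lines bound six sectors of angle $\pi/3$, one for each strict order of the entries of $F^j$.

Call a compact parameter interval a *$j$-sweep* if $\varphi_j$ takes two consecutive multiples of $\pi/3$ at its endpoints and lies strictly between them in its interior. Whenever $\varphi_j$ passes from one multiple to the next, there is a $j$-sweep. It ends at the first visit to the second value and starts at the last earlier visit to the first. The two different ties found above thus yield a $0$-sweep.

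Let $I$ be a $(j-1)$-sweep, with $1\le j\le k$. Different pairs of entries of $F^{j-1}$ are tied at its two endpoints. By Lemma 2(iii), the values of $e^{\mathrm i\varphi_j}$ at these endpoints are $\omega^c$ and $\omega^{c'}$, with $c\ne c'$. So $\varphi_j$ moves between two different multiples of $2\pi/3$. Hence $I$ contains two $j$-sweeps, with disjoint interiors, on which $F^j$ has different orders.

(i) By induction there are $2^k$ $k$-sweeps on whose interiors the sequences of orders of $F^1,\dots,F^k$ are pairwise different. By Lemma 2(i), the ranking of $x$ determines this sequence.

(ii) The induction also gives $2^{k-1}$ $(k-1)$-sweeps with disjoint interiors. At least a third of them share the same pair $\{c,c'\}$. Let $p=(k+1,cc',+)$ and $q=(k+1,c'c,+)$. At the two endpoints of each such sweep, $F^k_c-F^k_{c'}$ equals $\operatorname{osc}F^k$ and $-\operatorname{osc}F^k$, in some order. By Lemma 2, the sweep is a reversal of $p,q$, and at both endpoints
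$$|x_p-x_q|\ge\kappa\operatorname{osc}F^k\ge(\kappa\operatorname{osc}F^0)^{2^k}\ge(\kappa^2)^{2^k}.$$

It remains to show that these reversals are leading. Since $x\ge\frac12\mathbf 1$, each node of layer $k+1$ has $(Ax)_i\ge3N+14$, while every other node has $(Ax)_i\le3N+11$. So the maximum of $x$ is attained in layer $k+1$. There $w^{k+1}=0$, and (1) shows that $x^{k+1}_{ab}$ is largest when $F^k_a-F^k_b=\operatorname{osc}F^k$. ∎

## 4 Susceptible-Infected Model

The network SI model is
$$\dot x=\beta\big(I_n-\operatorname{diag}(x)\big)Ax. \tag{6}$$
On an undirected graph, its linearization $\dot x=\beta Ax$ allows at most $n-1$ reversals of any pair, because $x_p-x_q$ is then a sum of at most $n$ real exponentials. The nonlinear model behaves differently, even at small times.

**Theorem 4 (Reversals in the network SI model).** Let $0<x_0<1$. There is $\kappa>0$, depending only on $x_0$, such that the following holds for all sufficiently large $k$. Consider the solution of (6) with $x(0)=x_0\mathbf 1$ on $G_{1,k}$, which has $12k+52$ nodes and maximum degree $34$. The nodes $(k+1,12,+)$ and $(k+1,21,+)$ have at least $\kappa(4/3)^k$ reversals in the time window $0<\beta t\le(2/3)^k$.

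*Proof.* Rescale time so that $\beta=1$, and let $s=\mathbf 1-x$ and $s_0=1-x_0$. We work on $0<t\le t_0$, where $t_0\le1$ is decreased finitely many times. The number $t_0$ and all implied constants depend only on $x_0$. Define
$$P^j(t)=\int_0^tF^j,\qquad Z_j=\sum_c\omega^cP^j_c,\qquad \rho_j(t)=\max_{[0,t]}|Z_j|.$$
Then $|P^j_a-P^j_b|\le2|Z_j|$ and $\rho_j=O(t)$.

*Step 1: a recursion for $Z_j$.* Since $s_i(t)=s_0\exp(-\int_0^t(Ax)_i)$, equation (1) gives
$$\log\big(s^{j+1}_{ba}/s^{j+1}_{ab}\big)=2(P^j_a-P^j_b). \tag{7}$$
As $s\le\mathbf 1$, it follows that $w^j_c=O(|Z_j|)$. Hence $W^j_c:=\int_0^tw^j_c=O(t\rho_j)$. For $1\le j\le k$, equation (1) also gives
$$F^j_c=2-2h_je^{-W^j_c}\cosh\big(P^{j-1}_a-P^{j-1}_b\big),$$
where
$$h_j=s_0\exp\Big(-\int_0^t(\Sigma^{j-1}+\Sigma^{j+1})\Big)=s_0e^{-\alpha t}\big(1+O(t^2)\big),\qquad\alpha=12x_0.$$
Multiply by $\omega^c$, sum over $c$, and use (2) to obtain
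$$\dot Z_j=h_j\bar Z_{j-1}^2+O(\rho_{j-1}^4+t\rho_j).$$
Integration gives $\rho_j=O(t\rho_{j-1}^2+t^2\rho_j)$, so $\rho_j=O(t\rho_{j-1}^2)$ if $t_0$ is small. Therefore
$$\dot Z_j=s_0e^{-\alpha t}\bar Z_{j-1}^2+O(t^2\rho_{j-1}^2). \tag{8}$$

*Step 2: an approximate solution.* In layer $0$ we have $(n_1,n_2,n_3)=(3,2,1)$, and the degrees are $6,6,7$. From $x_i=x_0(1+s_0d_it+O(t^2))$ we get
$$Z_0=C_0\,t\,e^{\nu_0t}\big(1+O(t^2)\big),\qquad C_0=x_0(\omega-1),\qquad\nu_0=\frac{s_0}2\Big(6+\frac1{\omega-1}\Big).$$
Note that $\operatorname{Im}\nu_0\ne0$. Set $m_j=2^{j+1}-1$ and, for $j\ge1$,
$$\mu_j=2\bar\nu_{j-1}-\alpha,\qquad \nu_j=\frac{m_j}{m_j+1}\mu_j,\qquad C_j=\frac{s_0\bar C_{j-1}^2}{m_j}.$$
With $K=|\nu_0|+\alpha$, induction gives $|\mu_j|,|\nu_j|\le K2^j\le Km_j$. Since $\prod_{j\ge1}(1-2^{-j-1})\ge\frac12$, we also have
$$|\operatorname{Im}\nu_j|\ge2^{j-1}|\operatorname{Im}\nu_0|. \tag{9}$$
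Define the error $e_j$ by $Z_j=C_jt^{m_j}e^{\nu_jt}(1+e_j(t))$, and let $E_j(t)=\sup_{(0,t]}|e_j|$.

*Step 3: the error.* Take $t_0\le1/(2K)$, so that each $|t^{m_j}e^{\nu_jt}|$ increases on $(0,t_0]$. Suppose that $E_{j-1}(t)\le1/10$. For $u\le t$ we then have $\rho_{j-1}(u)\le1.1\,|C_{j-1}u^{m_{j-1}}e^{\nu_{j-1}u}|$, and (8) gives
$$\dot Z_j(u)=m_jC_ju^{m_j-1}e^{\mu_ju}\big(1+\tilde e(u)\big),\qquad|\tilde e(u)|\le2.1\,E_{j-1}(t)+O(t^2).$$
Let $U$ be a random variable with density $m_ju^{m_j-1}$ on $[0,1]$. Its mean is $m_j/(m_j+1)$. With $Y=\mu_j(U-\mathbb EU)$, integration gives
$$1+e_j(t)=\mathbb E\big[e^{tY}\big(1+\tilde e(tU)\big)\big].$$
Here $\mathbb EY=0$ and $|Y|\le K(1+X)$, where $X=m_j(1-U)$ satisfies $\Pr(X>y)\le e^{-y}$. Since $tK\le\frac12$, we get $\mathbb Ee^{tY}=1+O(t^2)$ and $\mathbb E|e^{tY}|=1+O(t)$, uniformly in $j$. For small $t_0$ there is thus a constant $K'$ such that $E_0(t)\le K't^2$ and
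$$E_j(t)\le\tfrac94E_{j-1}(t)+K't^2\qquad\text{whenever }E_{j-1}(t)\le\tfrac1{10}.$$
Let $T=t_1(2/3)^k$, where $0<t_1\le t_0$ and $2K't_1^2\le1/10$. By induction, $E_j(T)\le2K'(9/4)^jT^2\le1/10$ for all $j\le k$.

*Step 4: counting.* On $(0,T]$, a continuous argument of $Z_k$ stays within distance $1$ of $\arg C_k+t\operatorname{Im}\nu_k$. By (9), it covers an interval of length at least $\frac12t_1|\operatorname{Im}\nu_0|(4/3)^k-2$. Finally, $\operatorname{Im}Z_k=\frac{\sqrt3}2(P^k_1-P^k_2)$, which by (7) has the sign of $x^{k+1}_{12}-x^{k+1}_{21}$. Each passage of the argument between consecutive odd multiples of $\pi/2$ is therefore a reversal. ∎

## 5 Susceptible-Infected-Susceptible Model

The network SIS model is $\dot x=\beta(I_n-\operatorname{diag}(x))Ax-\gamma x$. For $0<\epsilon<\lambda_{\max}$ it has a unique positive equilibrium $x^*$, the endemic state ([2]; [1, Theorem 5]). It is the positive solution of (3) with $g(y)=y/(1+y)$.

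The iteration
$$y(0)=\mathbf 1,\qquad y(\ell+1)=g\big(\tau Ay(\ell)\big) \tag{10}$$
decreases and stays above $x^*$, so it converges to $x^*$. In particular, $x^*$ is nondecreasing in $\tau$.

### 5.1 Number of reversals

For the Katz vector $(I_n-\alpha A)^{-1}\mathbf 1$, Cramer's rule allows at most $n-1$ reversals of a pair as $\alpha$ varies in $(0,1/\lambda_{\max})$. The next theorem shows that for the endemic state, over networks with at most $n$ nodes, the maximum is $2^{\Theta(n)}$.

**Theorem 5 (Reversals of the endemic state).** The following statements hold:

(i) on every network, two entries of $x^*$ are either equal for all $\epsilon\in(0,\lambda_{\max})$ or equal for at most $2^n$ such values, and $x^*$ takes at most $n^22^n$ rankings;

(ii) for every $\tau_0\ge1/3$ there are $N,\tau_1,C$ such that, for all $k\ge1$, the endemic state of $G_{N,k}$ takes at least $2^k$ rankings for $\tau\in[\tau_0,\tau_1]$, and some pair of nodes has at least $2^k/6$ leading reversals of margin $\exp(-C2^k)$ in this interval.

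*Proof.* (i) The endemic state solves the $n$ quadratic equations
$$(I_n-\operatorname{diag}(x))Ax-\epsilon x=0 \tag{11}$$
in the unknowns $(x,\epsilon)$. Their Jacobian with respect to $x$ is
$$J=(I_n-\operatorname{diag}(x^*))A-\operatorname{diag}(Ax^*)-\epsilon I_n.$$
Its off-diagonal entries are nonnegative, and $-Jx^*=\operatorname{diag}(Ax^*)x^*\gg0$. Hence $J\operatorname{diag}(x^*)$ is strictly diagonally dominant, and $J$ is invertible.

Near $(x^*,\epsilon)$, the complex solutions of (11) therefore form the graph of a holomorphic function of $\epsilon$. For real $\epsilon$ this function is real and positive, so it equals $x^*$. Thus $x^*$ is real analytic on $(0,\lambda_{\max})$.

If $x^*_p-x^*_q$ is not identically zero, each of its zeros gives an isolated solution in $\mathbb C^{n+1}$ of (11) together with $x_p=x_q$. By Bézout's inequality, the number of isolated solutions is at most the product of the degrees, which is $2^n$. The ranking is constant between consecutive zeros of these differences, so it takes at most $2\binom n22^n+1\le n^22^n$ values.

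(ii) This is Theorem 3, since $g(1)=1/2$. ∎

### 5.2 The expansion at high infection rates

The first-order term of the following series is given in [1, Theorem 5], and formal higher-order terms are derived in [3]. The coefficient estimate in the proof is the classical one of Dieudonné and Rogosinski for typically real functions; see [11].

**Theorem 6 (Convergence of the high-rate expansion).** The following statements hold:

(i) on every network there are real numbers $b_{i,l}$ with $|b_{i,l}|\le(2l-1)\,d_{\min}/d_i$ such that
$$x^*_i=1-\sum_{l\ge1}b_{i,l}\Big(\frac{\epsilon}{d_{\min}}\Big)^l\qquad\text{for }0<\epsilon<d_{\min};$$

(ii) on a complete bipartite graph with unequal sides, the series of a node of minimum degree has radius of convergence exactly $d_{\min}$ in $\epsilon$.

*Proof.* (i) Scale $A$ and $\epsilon$ so that $d_{\min}=1$. In (10), set $\epsilon=\zeta^2$ and $y(\ell)=\mathbf 1-\zeta\phi^\ell(\zeta)$. Then $\phi^0=0$ and
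$$\phi^{\ell+1}_i(\zeta)=\frac{\zeta}{\zeta^2+d_i-\zeta(A\phi^\ell)_i}=\frac1{\zeta+d_i/\zeta-(A\phi^\ell)_i}.$$
Each $\phi^\ell_i$ is an odd rational function with real coefficients. We claim that it has no pole in the unit disc and has nonnegative imaginary part in the upper half-disc.

Assume the claim for $\ell$. The first denominator equals $d_i$ at $\zeta=0$, and it equals $\epsilon+(Ay(\ell))_i>0$ at real $\zeta\ne0$. In the upper half-disc,
$$\operatorname{Im}(\zeta+d_i/\zeta)=\big(1-d_i/|\zeta|^2\big)\operatorname{Im}\zeta<0,$$
so the second denominator has negative imaginary part. Conjugation covers the lower half-disc. This proves the claim for $\ell+1$.

For $\ell\ge1$, write $\phi^\ell_i=\sum_m\alpha_m\zeta^m$, so that $\alpha_1=1/d_i$. For $0<\rho<1$,
$$\alpha_m\rho^m=\frac2\pi\int_0^\pi\operatorname{Im}\phi^\ell_i(\rho e^{\mathrm iu})\sin(mu)\,du.$$
Since $|\sin(mu)|\le m\sin u$ on $[0,\pi]$, letting $\rho\to1$ gives $|\alpha_m|\le m/d_i$. The coefficient of $\epsilon^l$ in $1-y_i(\ell)$ is $\alpha_{2l-1}$. Choose a subsequence of iterates along which every coefficient converges. Dominated convergence and $y(\ell)\to x^*$ give the statement.

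(ii) Let the two degrees be $d_1<d_2$. Substitution in (11) shows that the corresponding endemic values are
$$\frac{d_1d_2-\epsilon^2}{d_2(d_1+\epsilon)}\qquad\text{and}\qquad\frac{d_1d_2-\epsilon^2}{d_1(d_2+\epsilon)}.$$
The first has a pole at $\epsilon=-d_1$. ∎

### 5.3 Reversals with a prescribed margin

Let $\mathcal N(\theta,\eta)$ be the largest number of reversals of margin $\eta$ that two entries of $x^*$ can have in the range
$$0<\epsilon\le\theta d_{\min},\qquad\epsilon<\lambda_{\max}.$$
The maximum is taken over all networks, of all sizes.

**Theorem 7 (A threshold at the minimum degree).** As $\eta\to0$, with implied constants depending only on $\theta$:

(i) if $0<\theta<1$, then $\mathcal N(\theta,\eta)=\Theta(\log(1/\eta))$, and this order is attained on simple graphs with degrees bounded in terms of $\theta$;

(ii) if $\theta>1$, then $\mathcal N(\theta,\eta)=\Theta(1/\eta)$.

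The reversals in Theorem 5(ii) have $\epsilon\le d_{\min}/2$. Statement (i) therefore shows that their doubly exponentially small margin is unavoidable. The lower bound in statement (ii) uses weighted digraphs.

*Proof.* (i) Let $M$ be the least positive integer with $2\sum_{l>M}(2l-1)\theta^l<\eta$, so that $M=O(\log(1/\eta))$. By Theorem 6, throughout the range, $x^*_p-x^*_q$ differs by less than $\eta$ from a polynomial in $\epsilon$ of degree at most $M$. This polynomial changes sign inside each reversal of margin $\eta$. Hence there are at most $M$ such reversals.

For the lower bound, apply Theorem 5(ii) with $\tau_0=\max\{1/3,1/(6\theta)\}$, and take the largest $k$ with $\exp(-C2^k)\ge\eta$. This gives at least $\log(1/\eta)/(12C)$ reversals.

(ii) The entries $x^*_p$ and $x^*_q$ are monotone with values in $[0,1]$, so their difference has total variation at most $2$. Each reversal of margin $\eta$ uses at least $2\eta$ of it. Hence $\mathcal N(\theta,\eta)\le1/\eta$.

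For the lower bound, fix an integer $M\ge1$ and numbers
$$\theta>\lambda_0>\epsilon_0>\lambda_1>\epsilon_1>\dots>\lambda_{2M}>\epsilon_{2M}>1.$$
For $0<\delta<1$, define a digraph on nodes $p$, $q$ and $u_l,v_l$ with $0\le l\le2M$ by
$$(Ax)_{u_l}=\lambda_lx_{u_l}+\delta^2(x_p+x_q),\qquad(Ax)_{v_l}=\delta^{-1}x_{u_l},$$
$$(Ax)_p=\frac1Mx_{v_0}+\frac2M\sum_{l=1}^Mx_{v_{2l}},\qquad(Ax)_q=\frac2M\sum_{l=1}^Mx_{v_{2l-1}}.$$
It is strongly connected, with $d_{\min}\ge1$ and $\lambda_{\max}\ge\lambda_0$. So every $\epsilon_m$ lies in the permitted range.

Fix $\epsilon=\epsilon_m$ and let $\delta\to0$. If $l\le m$, then (11) gives $x^*_{u_l}\ge1-\epsilon/\lambda_l>0$, so $x^*_{v_l}\to1$. If $l>m$, it gives $x^*_{u_l}\le2\delta^2/(\epsilon-\lambda_l)$, so $x^*_{v_l}\to0$. Therefore
$$(Ax^*)_p-(Ax^*)_q\to(-1)^m/M.$$
Both inputs lie in $[0,3]$, where $y\mapsto y/(\epsilon+y)$ has derivative at least $(\theta+3)^{-2}$. For small $\delta$, the $2M$ intervals $[\epsilon_{m+1},\epsilon_m]$ are thus reversals of margin $1/(2M(\theta+3)^2)$. Taking the largest $M$ for which this margin is at least $\eta$ completes the proof. ∎

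## 6 Susceptible-Infected-Recovered Model

The network SIR model is
$$\dot s=-\beta\operatorname{diag}(s)Ax,\qquad\dot x=\beta\operatorname{diag}(s)Ax-\gamma x,\qquad\dot r=\gamma x.$$
We take $r(0)=0$, a nonzero $x(0)\ge0$, and $s(0)=\mathbf 1-x(0)\gg0$. By [1, Theorems 7 and 8], the final state $r(\infty)$ is positive and is the unique solution in $[0,1]^n$ of
$$r_i=1-s_i(0)e^{-\tau(Ar)_i}. \tag{12}$$

We use Khovanskii's bound [12, Chapter 1]. Consider $m$ equations in $m$ real unknowns, where the $i$th equation is a polynomial of degree $D_i$ in the unknowns and in $\ell$ exponentials of real linear forms. Then the number of solutions with invertible Jacobian is at most $2^{\ell(\ell-1)/2}D_1\cdots D_m(1+\sum_iD_i)^\ell$.

**Theorem 8 (Reversals of the final state).** The following statements hold:

(i) on every network, and for every fixed initial condition as above, two entries of $r(\infty)$ have at most $2^{n(n+1)/2}(2n+2)^n$ reversals as $\tau$ ranges over $(0,\infty)$;

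(ii) if $x(0)=x_0\mathbf 1$ with $0<x_0<1$, then Theorem 5(ii) holds with $r(\infty)$ in place of the endemic state, with $N,\tau_1,C$ depending also on $x_0$.

*Proof.* (i) The vector $z=\tau Ar(\infty)\gg0$ satisfies
$$A\big(\mathbf 1-\operatorname{diag}(s(0))e^{-z}\big)-\epsilon z=0. \tag{13}$$
The Jacobian $J$ with respect to $z$ has nonnegative off-diagonal entries, and
$$(Jz)_i=\sum_ja_{ij}\big(s_j(0)(1+z_j)e^{-z_j}-1\big)<0.$$
As in Theorem 5, $J$ is invertible. Together with uniqueness in (12), this shows that $h=r_p(\infty)-r_q(\infty)$ is analytic in $\epsilon$.

Take finitely many reversals with disjoint interiors. By Sard's theorem, $h$ has a regular value $\alpha$ whose modulus is smaller than $|h|$ at all their endpoints. Each reversal contains an interior point with $h=\alpha$ and $h'\ne0$. Such a point solves (13) together with
$$s_q(0)e^{-z_q}-s_p(0)e^{-z_p}=\alpha,$$
and the Jacobian determinant of this system in $(z,\epsilon)$ is $h'\det J\ne0$. The system has $n$ equations of degree two and one of degree one, and it involves $n$ exponentials. Khovanskii's bound gives the statement.

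(ii) Equation (12) is (3) with the response function $g(y)=1-(1-x_0)e^{-y}$. Since $g(1)>1/2$, Theorem 3 applies. ∎

## 7 Conclusion

Between its eigenvector and degree limits, the SIS endemic state can pass through exponentially many rankings, even on simple graphs of bounded degree. With uniform initial infection, exponentially many reversals also occur in the final SIR state and along SI trajectories. At finite precision the SIS ranking is far more stable, provided $\gamma/\beta$ stays below a fixed fraction $\theta<1$ of the minimum degree. The number of reversals of a pair with margin $\eta$ is then $O(\log(1/\eta))$, whatever the size of the network.

We have not determined the base of the exponential for SIS or the order of $\mathcal N(1,\eta)$. A gap remains between the two SIR bounds, and we give no upper bound for the SI model.
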